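# Causal Rounding with a Forecast in Mixed-Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** Sager, Bock and Diehl bounded the integrated control deviation of Sum Up Rounding by $(n-1)\Delta t$, where $n$ is the number of modes and $\Delta t$ the grid size. Their rule is causal. Without advance information, every deterministic causal rule has a worst-case deviation of order at least $\Delta t\log n$, and at least $n\Delta t$ under vanishing constraints. We show that an inexact forecast removes the dependence on $n$, on every grid and horizon.

If the interval means of the relaxed control are known within a factor $\kappa$, a linear-time causal rule achieves $(\kappa+1)\Delta t$. Our main theorem adds vanishing constraints. It assumes that each interval mean is either known in advance or known only to be at least $\theta$. Then a causal rule exists with deviation at most $C\theta^{-16}\Delta t$, where $C$ is absolute, even if the unknown means react to past decisions. Some negative power of $\theta$ is necessary. We do not obtain a polynomial-time construction of this second rule.

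## 1 Introduction

Consider a system $\dot x=f(t,x,u,v)$ on $[0,t_{\mathrm f}]$ with an integer control $v(t)\in\{v^1,\dots,v^n\}$. For a fixed continuous control $u^*$, outer convexification gives

$$\dot x(t)=\sum_{j=1}^n f(t,x(t),u^*(t),v^j)\,\alpha_j(t),\qquad x(0)=x_0. \tag{1}$$

A *relaxed control* $\alpha$ is measurable and takes values in the unit simplex. Fix a grid $0=t_0<\dots<t_m=t_{\mathrm f}$ with intervals $I_i=[t_{i-1},t_i)$, lengths $\Delta t_i$, and $\Delta t=\max_i\Delta t_i$. A *binary control* $\omega$ equals a unit vector $e_j$ on each interval. We write

$$\mu_{j,i}=\frac1{\Delta t_i}\int_{I_i}\alpha_j\,\mathrm dt,\qquad \operatorname{err}(\alpha,\omega)=\max_t\Big\|\int_0^t(\alpha-\omega)\,\mathrm d\tau\Big\|,$$

where $\|\cdot\|$ is the maximum norm. The letter $C$ denotes absolute constants, and $H_n=\sum_{k\le n}1/k$.

Sager, Bock and Diehl [17] proved that the state error is bounded by a multiple of $\operatorname{err}$, and that Sum Up Rounding (SUR) achieves $\operatorname{err}\le(n-1)\Delta t$. Two further properties of a rounding rule matter here.

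* A rule is *causal* if its choice on $I_i$ depends on $\alpha$ only through the means on $I_1,\dots,I_i$. This is needed when $\alpha$ is generated by feedback. SUR is causal.
* A rule *respects vanishing constraints* if it chooses mode $j$ on $I_i$ only when $\mu_{j,i}>0$. This is needed when modes have their own path constraints.

**Rounding bounds in the literature.** Kirches, Lenders and Manns [10] lowered the constant $n-1$ for SUR to the tight value $H_n-1$. With vanishing constraints, a variant of SUR has a constant of about $n/2$ [14]. Coppersmith et al. [7] showed that no deterministic causal rule beats $H_n-1$ and $(n-1)/2$, respectively. Randomization against a control fixed in advance gives a constant of order $\sqrt{\log m}$ [11].

If all of $\alpha$ is known beforehand, a constant below $1$ is possible. This is due to Tijdeman [18] for equidistant grids; see Liu and Reis [12] for arbitrary grids. With vanishing constraints, matching arguments give the constant $1$ on equidistant grids [6]. On arbitrary grids the constant $1$ fails [5], while bounds $O(\sqrt{\log m})$ and $O(\sqrt n)$ follow from [4] and [15]. These offline results need the exact relaxed control and give no causal rule.

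**Contributions.** We treat the situation in which a forecast is available and the actual control deviates from it online.

1. Suppose that $\underline\mu_{j,i}\le\mu_{j,i}\le\kappa\underline\mu_{j,i}$ for known $\underline\mu$ and $\kappa$. Theorem 1 gives an explicit causal rule with constant $\kappa+1$. If the forecast is wrong, the constant is still at most $\kappa+1+H_n$. This rule need not respect vanishing constraints.
2. Suppose that each $\mu_{j,i}$ is either known in advance or known to be at least $\theta$. Theorem 6, the main result, gives a causal rule that respects vanishing constraints and has constant $C\theta^{-16}$.

The second hypothesis describes feedback that changes only those components of a nominal control which stay away from zero. It holds, in particular, if one knows only which modes will be active on each interval, and active modes have mean at least $\theta$. To our knowledge, no causal bound independent of both $n$ and $m$ was available in this setting, even on equidistant grids. Neither hypothesis helps SUR itself, because every relaxed control satisfies both for a suitable forecast.

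**Related work in discrepancy theory.** Theorem 1 adapts the earliest-deadline argument of [18, 12]. The offsets in Section 4 are a game form of Banaszczyk's transform of convex sets [3], and related ideas drive the recent balancing theorems [8, 15]. Passing from a game to a martingale inequality is a standard step in online learning [16]. We also use order shattering [2], bitwise rounding [13, 4], and invariants of the greedy rule of the kind used in [7]. The comparison of lengths across scales in Section 3 is in the spirit of Jones's traveling salesman theorem [9].

**Outline.** Section 2 proves Theorem 1. Sections 3 and 4 develop a packing estimate and a balancing game, from which Section 5 derives Theorem 6. Section 6 transfers the bounds to states and constraints, Section 7 gives a lower bound, and Section 8 concludes.

## 2 Approximating the integral over the controls with a forecast

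Let $\kappa\ge1$ and numbers $\underline\mu_{j,i}\ge0$ be given. Scale time so that $\Delta t=1$, and put

$$P_j(i)=\int_0^{t_i}\alpha_j\,\mathrm dt,\qquad Q_j(i)=\int_0^{t_i}\omega_j\,\mathrm dt.$$

For $b\ge0$ define, with $\min\emptyset=\infty$,

$$s_j(b)=\min\{i:P_j(i)>b\},\qquad \operatorname{dl}_j(b)=\min\Big\{i:\sum_{s_j(b)<l\le i}\underline\mu_{j,l}\Delta t_l\ge1\Big\}.$$

Both functions are nondecreasing in $b$.

At step $i$, let $\hat p_j=P_j(i)-Q_j(i-1)$, and call $j$ a *candidate* if $\hat p_j>0$. Candidates exist because $\sum_j\hat p_j=\Delta t_i$. The *deadline* $\operatorname{dl}_j(Q_j(i-1))$ of a candidate can be computed at step $i$. The rule is:

* If $\max_j\hat p_j>\kappa+2$, choose a maximizer.
* Otherwise choose a candidate with the smallest deadline.

**Theorem 1** *This rule is causal and needs $O(mn)$ arithmetic operations. If $\underline\mu_{j,i}\le\mu_{j,i}\le\kappa\underline\mu_{j,i}$ for all $j,i$, then*

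$$\operatorname{err}(\alpha,\omega)\le(\kappa+1)\Delta t .$$

*For an arbitrary relaxed control, $\operatorname{err}(\alpha,\omega)\le(\kappa+1+H_n)\Delta t$.*

**Proof.** The indices $s_j$ and $\operatorname{dl}_j$ only move forward, which gives the operation count. Each component of the integrated deviation is monotone on each interval, so it suffices to look at grid points. Only candidates are chosen, hence $P_j-Q_j\ge-1$.

Assume that the forecast holds, and run the rule without its first clause. We claim that $\operatorname{dl}_j(Q_j(i))>i$ for all $j,i$. Suppose this fails for $j_0$ and $i$. Let $h\le i$ be the last step at which the chosen mode had a deadline greater than $i$, with $h=0$ if there is none. Let $J$ consist of $j_0$ and the modes chosen at steps $h+1,\dots,i$.

If $h>0$, monotonicity gives $\operatorname{dl}_j(Q_j(h-1))\le i$ for $j\in J$, so $j$ was not a candidate at step $h$. In all cases, therefore, $P_j(h)\le Q_j(h)$ on $J$.

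Next, $\operatorname{dl}_j(b)\le i$ implies $P_j(i)>b+1$. Apply this with $b=Q_{j_0}(i)$ for $j_0$. For the other $j\in J$, take for $b$ the value of $Q_j$ just before the last choice of $j$ up to step $i$. We get $P_j(i)>Q_j(i)$ on $J$, and thus the contradiction

$$t_i-t_h\ge\sum_{j\in J}\big(P_j(i)-P_j(h)\big)>\sum_{j\in J}\big(Q_j(i)-Q_j(h)\big)=t_i-t_h .$$

Now let $P_j(i)>b=Q_j(i)$ and $s=s_j(b)$. Then $P_j(s)\le b+1$, and the claim gives $P_j(i)-P_j(s)<\kappa$. Hence $P_j-Q_j\le\kappa+1$. In particular, the first clause never applies.

For an arbitrary control, we show by induction that the mean of $P_j-Q_j$ over any set $J$ of $k$ modes is at most $\kappa+2+H_n-H_k$. This is clear after a step using the second clause. Suppose the first clause chooses $j$. If $j\in J$, the mean does not increase. Otherwise the new mean is at most the mean of $\hat p$ over $J\cup\{j\}$, which is at most $\kappa+2+H_n-H_{k+1}+1/(k+1)$. The case $k=1$ is the assertion. ■

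## 3 Counting separated nodes in an evolving metric

With vanishing constraints, a mode cannot be chosen whenever its deadline approaches, and we need a different method. This section supplies its geometric part.

An *evolving metric* on a finite set $J$ consists of pseudometrics $D_0,\dots,D_T$ with $D_0=D_T=0$ and numbers $\ell_{j,t}\ge0$ such that

$$D_t(a,b)\le D_{t-1}(a,b)+\ell_{a,t}+\ell_{b,t}. \tag{2}$$

Its *length* is $\Lambda=\sum_{j,t}\ell_{j,t}$. Note that $D_t\le\Lambda$.

We associate with it a metric graph whose *nodes* are the pairs $(j,t)$. The nodes with a given $t$ form *layer* $t$. Within that layer, $(a,t)$ and $(b,t)$ are joined by an edge of length $D_t(a,b)$. The *line* of $j$ is $\{j\}\times[0,T]$, and its edge from $t-1$ to $t$ has length $\ell_{j,t}$.

Let $X_t=J\times[0,t]$. Let $d_t$ be the path distance on $X_t$ using only the part of the graph up to layer $t$. Put $X=X_T$ and $d=d_T$, so that $d\le d_t$. We use two facts.

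* **(F1)** On layer $t$ we have $d_t=D_t$. This follows from (2) by induction.
* **(F2)** If $z\in X_t$ and $d(z,z')$ is smaller than the $d_t$-distance from $z$ to layer $t$, then $z'\in X_t$ and $d_t(z,z')=d(z,z')$. Indeed, a shortest path cannot reach that layer.

Two nodes in layers $t'\le t$ are *$r$-apart* if their $d_t$-distance exceeds $r$. For $K\ge1$, a *$K$-packing* is a family $(\mathcal A_r)_{r\in2^{\mathbb Z}}$ with two properties: the nodes of $\mathcal A_r$ are pairwise $r$-apart, and every $(a,t)\in\mathcal A_r$ has a *partner* $b$ with $r\le D_t(a,b)\le Kr$.

**Lemma 2** *Let $(\mathcal A_r)$ be a $K$-packing. Assume that, for $(a,t)\in\mathcal A_r$, no $j$ satisfies $r/100<D_t(a,j)<r$. Then $\sum_r r|\mathcal A_r|\le CK^2\Lambda$.*

**Proof.** Distances and diameters refer to $d$ unless stated otherwise. Let $\mathcal H(\rho)$ be the infimum of the sum of diameters over finite covers of $X$ by sets of diameter at most $\rho$. Let $\mathcal V(\rho)$ be the infimum of the sum of distances between consecutive partition points, over finite partitions of all lines into intervals of diameter at most $\rho$. Both functions are nonincreasing with values in $[0,\Lambda]$. Sets that cover an arc of a line have total diameter at least the diameter of the arc.

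Fix $r$, and put $\rho=r/100$ and $\sigma=24Kr$. Write $\Delta\mathcal H=\mathcal H(\rho)-\mathcal H(\sigma)$, and define $\Delta\mathcal V$ likewise. We prove

$$r|\mathcal A_r|\le CK(\Delta\mathcal H+\Delta\mathcal V+r). \tag{3}$$

This suffices, because only $r\le\Lambda$ occur, and by telescoping the sum of $\Delta\mathcal H+\Delta\mathcal V$ over $r$ is at most $2\Lambda\lceil\log_2(2400K)\rceil$.

*Step 1: separated arcs.* At most one node $x=(a,t)\in\mathcal A_r$ has $d_t$-distance at most $r/2$ from layer $0$. Discard it. For a remaining node $x$, let $z\in X_t$ satisfy $d_t(z,x)\le50\rho$. By (F1) and the hypothesis,

$$d_t(z,x)-\rho\le d_t(z,\text{layer }t)\le d(z,x)\le d_t(z,x). \tag{4}$$

Choose an arc $\gamma_x$ of the line of $a$ before $t$ on which $d_t(\cdot,x)$ has range $[3\rho,13\rho]$. By (4), its diameter is at least $9\rho$. By (4) and (F2), every point within distance $\rho$ of $\gamma_x$ lies in $X_t$ and has $d_t$-distance at most $14\rho$ from $x$.

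Consequently, distinct arcs have distance greater than $\rho$. Otherwise two nodes, the later one in layer $t$, would have $d_t$-distance at most $27\rho<r$.

*Step 2: thinning.* Let $\mathcal A'$ be a maximal set of remaining nodes with pairwise distances greater than $10Kr$. Take a cover admissible for $\mathcal H(\rho)$. Replace all sets that meet some $\gamma_x$ by the balls of radius $12Kr$ around $\mathcal A'$. The result is admissible for $\mathcal H(\sigma)$, so

$$\Delta\mathcal H\ge9\rho(|\mathcal A_r|-1)-\sigma|\mathcal A'|. \tag{5}$$

*Step 3: a saving at each node of $\mathcal A'$.* We show that

$$\Delta\mathcal H+\Delta\mathcal V\ge\rho(|\mathcal A'|-2), \tag{6}$$

which together with (5) gives (3). Take a cover and a partition that are admissible at scale $\rho$. Layers $0$ and $T$ have diameter zero, so at most two nodes of $\mathcal A'$ lie within $4Kr$ of them. Let $x=(a,t)$ be any other node of $\mathcal A'$, with partner $b$. Put $y=(b,t)$ and $R=2Kr$.

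Follow the line of $b$ backward and forward from $y$ to the first points $p$ and $q$ at distance $R$ from $y$. Call the arc between them $\beta$. Let $p'$ be the last partition point at or before $p$, and $q'$ the first at or after $q$. Delete all partition points strictly between $p'$ and $q'$. Some old point from $p'$ to $q'$ lies within $\rho$ of $y$. Thus the partition sum drops by at least

$$2R-d(p,q)-6\rho. \tag{7}$$

Choose also an arc $\gamma_x^+$ of the line of $a$ after $t$ on which $d(\cdot,x)$ has range $[3\rho,13\rho]$. There are two cases.

Suppose first that one of $\gamma_x,\gamma_x^+$ has distance greater than $\rho$ from $\beta$. Replace the covering sets that meet this arc or $\beta$ by the ball of radius $R+\rho$ around $y$. The cover sum drops by at least $d(p,q)+9\rho-2R-2\rho$. With (7), the total saving is at least $\rho$.

Otherwise there are $z_1,z_2\in\beta$ within $\rho$ of $\gamma_x$ and $\gamma_x^+$, respectively. Let $U=\{z\in X_t:d_t(z,x)<50\rho\}$. Then $z_1\in U$ and $y\notin U$.

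We also have $z_2\notin U$. If not, a path of length at most $\rho$ from $z_2$ to $\gamma_x^+$ would first meet layer $t$ at a node $(j,t)$ with $D_t(a,j)<51\rho$. The hypothesis then gives $D_t(a,j)\le\rho$. So $\gamma_x^+$ would come within $2\rho$ of $x$, which is false.

Hence some point $w\in X_t$ of $\beta$ between $z_1$ and $z_2$ has $d_t(w,x)=50\rho$. By (4), $d(w,x)\ge49\rho$, whereas $z_1$ and $z_2$ lie within $14\rho$ of $x$. Move each of these three points to the last old partition point at or before it. The triangle inequality shows that the deletion alone saves at least $33\rho+33\rho-30\rho>\rho$. In this case we leave the cover unchanged.

All changes occur within $4Kr$ of $x$, so they do not interfere for different nodes. All new sets and intervals have diameter at most $\sigma$. This proves (6). ■

Random sampling removes the extra hypothesis.

**Proposition 3** *Every $K$-packing satisfies $\sum_r r|\mathcal A_r|\le CK^2\Lambda$.*

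**Proof.** Consider first the nodes $(a,t)\in\mathcal A_r$ for which no $b$ satisfies $r/400<D_t(a,b)<r/4$. Lemma 2 applies to them with $r/4$ and $4K$ in place of $r$ and $K$.

For each other node, choose such a $b$ and put

$$s_k=\frac r{1024}\cdot\frac k{k+1},\qquad B_k(j)=\{j'\in J:D_t(j,j')\le s_k\}.$$

Define the *rank* of the node as the least $k\ge0$ for which one of $B_{k+1}(a),B_{k+1}(b)$ has fewer than $2^{k+1}$ elements. Call the center of that ball $a'$ and the other center $b'$. Both $B_k(a')$ and $B_k(b')$ have at least $2^k$ elements, and $B_{k+1}(a')$ is disjoint from $B_k(b')$.

Fix $k$. Form $J_k$ by keeping each element of $J$ independently with probability $2^{-k-2}$. The evolving metric restricted to $J_k$ has expected length $2^{-k-2}\Lambda$.

Consider a node of rank $k$. With probability at least $2^k\cdot2^{-k-2}\cdot\frac12=\frac18$, the set $J_k$ contains exactly one element $a''$ of $B_{k+1}(a')$, and $a''\in B_k(a')$. Independently, $J_k$ meets $B_k(b')$ with probability at least $1-e^{-1/4}>\frac15$. If both events occur, select the node $(a'',t)$.

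Let $\varepsilon_k$ be the largest power of two not exceeding $1/(1024(k+1)(k+2))$. All other elements of $J_k$ have $D_t$-distance greater than $s_{k+1}-s_k\ge\varepsilon_kr$ from $a''$, and one has distance at most $r$. Moreover, $D_t(a,a'')\le r/3$, and restriction to $J_k$ can only increase path distances. So the nodes selected from $\mathcal A_r$ are pairwise $\varepsilon_kr$-apart.

Lemma 2 therefore applies on $J_k$, at the scales $\varepsilon_kr$ and with $K=1/\varepsilon_k$. Taking expectations gives

$$\frac{\varepsilon_k}{40}\sum_r r\,|\{x\in\mathcal A_r\text{ of rank }k\}|\le C\varepsilon_k^{-2}2^{-k-2}\Lambda .$$

Since $\sum_k\varepsilon_k^{-3}2^{-k}<\infty$, the claim follows. ■

## 4 Balancing with predictable offsets

Let $\xi_1,\dots,\xi_N$ be independent uniform signs, and let $\mathbb E_s$ denote conditional expectation given $\xi_1,\dots,\xi_s$. The seminorms $[\phi]_s=\mathbb E|\mathbb E_s\phi|$ are nondecreasing in $s$. We first bound how often they can jump at one scale.

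**Lemma 4** *Let $0<\delta<1/4$ and $R>0$, and let $M$ random variables be given. Suppose that, for each $s$ in a set $S\subseteq\{1,\dots,N\}$, a difference $\psi_s$ of two of them satisfies*

$$[\psi_s]_s\ge R,\qquad[\psi_s]_{s-1}\le(1-4\delta)R .$$

*Then $|S|\le3\delta^{-3}M$.*

**Proof.** Following [2], say that $\mathcal Z\subseteq\{\pm1\}^S$ *shatters* $I\subseteq S$ if there is a map $z:\{\pm1\}^I\to\mathcal Z$ with these properties: $z_s(\sigma)=\sigma_s$ for $s\in I$, and for $s\notin I$ the value $z_s(\sigma)$ depends only on the $\sigma_{s'}$ with $s'<s$.

At least $|\mathcal Z|$ sets are shattered. To see this by induction, split $\mathcal Z$ according to its first coordinate. A set shattered by either part is shattered by $\mathcal Z$. A set shattered by both parts remains shattered when the first coordinate is added to it.

In $\sum_s z_s\psi_s$, the coefficient of a variable that occurs $k$ times takes at most $k+1$ values. Put $x=2|S|/M$. By the arithmetic-geometric mean inequality, there are at most $(1+x)^M$ coefficient vectors. So $\sum_sz_s\psi_s$ is the same random variable for all $z$ in some $\mathcal Z$ with $|\mathcal Z|\ge2^{|S|}(1+x)^{-M}$.

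Let $\mathcal Z$ shatter $I$, and let $\sigma_s\in\{\pm1\}$ be the sign of $\mathbb E_s\psi_s$. For $s\notin I$, the values $z_s(\pm\sigma)$ are determined by $\xi_1,\dots,\xi_{s-1}$. Therefore

$$0=\tfrac12\,\mathbb E\sum_{s\in S}\big(z_s(\sigma)-z_s(-\sigma)\big)\psi_s\ge|I|R-(|S|-|I|)(1-4\delta)R,$$

which gives $|I|\le(\frac12-\delta)|S|$. By Hoeffding's inequality, at most $2^{|S|}e^{-2\delta^2|S|}$ subsets are that small. Comparing the two counts yields $\delta^2x\le\ln(1+x)\le3x^{1/3}$, and the claim follows. ■

**Proposition 5** *Let $0<\eta\le1/2$, and let $w_s=h_s(e_{a_s}-e_{b_s})\in\mathbb R^n$ with $0\le h_s\le1$ for $s=1,\dots,N$. There are functions $c_s:[-1,1]^{s-1}\to[-1-\eta,1+\eta]$ such that, for all $\xi\in[-1,1]^N$ and all $k\le N$,*

$$\Big\|\sum_{s\le k}\big(c_s(\xi_1,\dots,\xi_{s-1})+\xi_s\big)w_s\Big\|\le C\eta^{-7}. \tag{8}$$

**Proof.** It suffices to treat $\xi\in\{\pm1\}^N$, because multi-affine interpolation preserves all bounds.

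*Duality.* The maximum of the left side of (8) over $\xi$ and $k$ equals the maximum of

$$\mathbb E\sum_k\Big\langle Y_k,\sum_{s\le k}(c_s+\xi_s)w_s\Big\rangle \tag{9}$$

over random vectors $Y_k$ with $\sum_{k,j}\mathbb E|Y_k(j)|\le1$. By the finite-dimensional minimax theorem, we may choose the $c_s$ after $Y$ is given.

Put $Z_s=\sum_{k\ge s}Y_k$ and $\phi_s=Z_s(a_s)-Z_s(b_s)$, and take $c_s=-(1+\eta)\operatorname{sign}\mathbb E_{s-1}\phi_s$. Call $s$ *critical* if $[\phi_s]_s>(1+\eta)[\phi_s]_{s-1}$. Then (9) is at most

$$\sum_sh_s\big([\phi_s]_s-(1+\eta)[\phi_s]_{s-1}\big)\le\sum_{s\text{ critical}}[\phi_s]_s . \tag{10}$$

*The evolving metric.* For $1\le s\le N$ and $t=N+1-s$, set

$$D_t(a,b)=[Z_s(a)-Z_s(b)]_s,\qquad\ell_{j,t}=\mathbb E|Y_s(j)| .$$

Add $D_0=D_{N+1}=0$ and $\ell_{j,N+1}=0$. Monotonicity of the seminorms gives (2), and $\Lambda\le1$.

Attach the random variable $Z_{N+1-t}(j)$ to the node $(j,t)$ for $t\le N$, where $Z_{N+1}=0$. Consider an edge up to layer $t=N+1-s$. Its length is at least the $[\cdot]_s$-distance between the variables at its ends. Hence $d_t$ dominates this distance between nodes.

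*Counting.* Choose a power of two $\delta\in(\eta/32,\eta/16]$. For $r\in2^{\mathbb Z}$, let $S_r$ be the set of critical steps with $r\le[\phi_s]_s<2r$. Go through the nodes $(a_s,N+1-s)$ and $(b_s,N+1-s)$, $s\in S_r$, by increasing layer. Keep a node if it is $\delta r$-apart from all nodes kept so far. Let $M_r$ be the number kept. These nodes form a $(2/\delta)$-packing at the scales $\delta r$, so Proposition 3 gives

$$\sum_rrM_r\le C\delta^{-3}.$$

For each $s\in S_r$, some difference $\psi_s$ of two kept variables satisfies $[\phi_s-\psi_s]_s\le2\delta r$. Split $S_r$ into $1/\delta$ classes of the form $R\le[\phi_s]_s<R+\delta r$, where $R\ge r$. Within a class, $[\psi_s]_s\ge(1-2\delta)R$ and

$$[\psi_s]_{s-1}\le\Big(\frac{1+\delta}{1+16\delta}+2\delta\Big)R\le(1-8\delta)R\le(1-4\delta)(1-2\delta)R .$$

Lemma 4 gives $|S_r|\le3\delta^{-4}M_r$. Thus (10) is at most $\sum_r2r|S_r|\le C\delta^{-7}$. ■

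## 5 Extension to vanishing constraints

A *$\theta$-forecast*, for $0<\theta\le1$, specifies a probability vector $\bar\mu_i\in\mathbb R^n$ and a set $F_i$ of *free* modes for every interval. A relaxed control is *consistent* with it if

$$\mu_{j,i}\ge\theta\quad\text{for }j\in F_i,\qquad\mu_{j,i}=\bar\mu_{j,i}\quad\text{for }j\notin F_i .$$

The free means need not be close to the forecast.

**Theorem 6** *For every grid, every $n$ and every $\theta$-forecast, there is a deterministic causal rule with the following property. For every consistent relaxed control, it respects vanishing constraints and satisfies*

$$\operatorname{err}(\alpha,\omega)\le C\theta^{-16}\Delta t .$$

**Proof.** As before, it suffices to estimate the deviation at grid points. Choose $\vartheta=2^{-L}\in(\theta/4,\theta/2]$.

*Step 1: removing small entries from the forecast.* We construct probability vectors $\mu_i'$ with entries in $\vartheta\mathbb Z$ and with support contained in that of $\bar\mu_i$, such that

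$$\|\mu_i'-\bar\mu_i\|\le\vartheta,\qquad\Big\|\sum_{l\le i}\Delta t_l(\mu_l'-\bar\mu_l)\Big\|\le C\Delta t\quad\text{for all }i. \tag{11}$$

Choose $\ell_0\ge L$ with $2^{\ell_0}\ge m$. Round the entries of each $\bar\mu_i$ up or down to multiples of $2^{-\ell_0}$, preserving their sum and all zeros. This costs at most $\Delta t$ in the partial sums.

Then proceed as follows for $\ell=\ell_0,\dots,L+1$. In each interval, pair the modes whose entries are odd multiples of $2^{-\ell}$. List the pairs $(a,b)$ chronologically, with the vectors $(\Delta t_i/\Delta t)(e_a-e_b)$, and apply Proposition 5 with $\eta=1/2$. Choose the inputs $\xi_s$ successively so that $c_s+\xi_s\in\{\pm1\}$. Add $2^{-\ell}(c_s+\xi_s)(e_a-e_b)$ to the vector of the corresponding interval.

All entries become nonnegative multiples of $2^{1-\ell}$, and zeros are preserved. The partial sums change by at most $C2^{-\ell}\Delta t$. Summing over $\ell$ proves (11).

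Put $q_i=\mu_i+\mu_i'-\bar\mu_i$, where $\mu_i=(\mu_{j,i})_j$. This probability vector becomes known at step $i$. Its support $S_i=F_i\cup\operatorname{supp}\mu_i'$ is known in advance and lies in $\operatorname{supp}\mu_i$. Its nonzero entries are at least $\vartheta$, so $|S_i|\le1/\vartheta$. By (11), it remains to round the $q_i$ causally within the sets $S_i$.

*Step 2: the rule.* Number the pairs $a<b$ in each $S_i$ consecutively from $1$. For each number, form the chronological sequence of vectors $(\Delta t_i/\Delta t)(e_a-e_b)$ of the pairs with that number. There are at most $\vartheta^{-2}$ such sequences, and all are known in advance. Apply Proposition 5 to each of them with $\eta=\vartheta^2/2$.

At step $i$, the inputs from earlier intervals determine an offset $c_{ab}$ for each pair in $S_i$. Put

$$x=q_i+2\sum_{a<b}c_{ab}(e_a-e_b),$$

and choose a mode $j\in S_i$ that maximizes $x_j$. We claim that there are inputs $\xi_{ab}\in[-1,1]$ with

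$$e_j-q_i=2\sum_{a<b}(c_{ab}+\xi_{ab})(e_a-e_b). \tag{12}$$

The rule passes these inputs to the respective sequences.

*Step 3: proof of the claim.* Write $k=|S_i|$ and $x(A)=\sum_{a\in A}x_a$. Equation (12) asks for a flow with net supply $e_j-x$ in the complete graph on $S_i$, with edge capacities $2$. The supplies sum to zero. By the max-flow min-cut theorem, it suffices to show

$$(x-e_j)(A)\le2l(k-l)\qquad\text{whenever }0<l=|A|<k .$$

If $j\in A$, then

$$(x-e_j)(A)\le2(1+\eta)l(k-l)-\vartheta(k-l)\le2l(k-l),$$

because $2\eta l\le\vartheta$. If $j\notin A$, take any $a\in A$. Since $x_j\ge x_a$,

$$x(A)\le\tfrac12\big(x(A\cup\{j\})+x(A\setminus\{a\})\big)\le1+2(1+\eta)\big(l(k-l)-1\big)\le2l(k-l),$$

because $2\eta l(k-l)\le1$. This proves the claim.

Finally, multiply (12) by $\Delta t_i$ and sum over an initial segment of intervals. By (8), the norm of the result is at most $2\vartheta^{-2}C\eta^{-7}\Delta t\le C\theta^{-16}\Delta t$. ■

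**Remark 7** *Theorems 1 and 6 hold for all controls that satisfy their hypotheses. They therefore cover controls chosen in response to earlier integer decisions. The offsets used in Theorem 6 come from linear programs of exponential size, and we have not optimized the constants.*

## 6 Connection to the optimization problem

Let $x$ solve (1), and let $y$ solve (1) with $\omega$ in place of $\alpha$. Let $A(t,x)$ be the matrix with columns $f(t,x,u^*(t),v^j)$. We make assumptions like those of [17, Theorem 2], in the induced matrix norm:

* The function $t\mapsto A(t,x(t))$ is bounded by $M$ and has Lipschitz constant $M'$.
* The inequality $\|A(t,y(t))-A(t,x(t))\|\le L\|y(t)-x(t)\|$ holds almost everywhere.

**Corollary 8** *Let $\Gamma=\kappa+1$ under the forecast hypothesis of Theorem 1, or $\Gamma=C\theta^{-16}$ under that of Theorem 6. The corresponding causal rule gives*

$$\|y(t)-x(t)\|\le(M+M't)\,e^{Lt}\,\Gamma\Delta t. \tag{13}$$

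*In the second case, suppose also that $g_j(t,x(t))\ge0$ for almost every $t$ with $\alpha_j(t)>0$, where $g_j$ has Lipschitz constant $L_g$ in each argument. Then, whenever $\omega_j(t)=1$,*

$$g_j(t,y(t))\ge-L_g\big(1+M+(M+M't)e^{Lt}\Gamma\big)\Delta t .$$

**Proof.** Integration by parts gives

$$\Big\|\int_0^tA(\tau,x(\tau))(\alpha-\omega)\,\mathrm d\tau\Big\|\le(M+M't)\operatorname{err}(\alpha,\omega).$$

Gronwall's lemma then yields (13), as in [17]. If $\omega_j=1$ on $I_i$, then $\mu_{j,i}>0$, so $g_j(\tau,x(\tau))\ge0$ for some $\tau\in I_i$. For $t\in I_i$ we have $|t-\tau|\le\Delta t$ and $\|x(t)-x(\tau)\|\le M\Delta t$. Combining these bounds with (13) proves the second claim. ■

Thus $\Gamma$ replaces the factor $n-1$ in [17, Corollary 6], and a Lipschitz objective inherits the bound. The constants $M,M',L$ belong to the dynamics and may themselves depend on $n$.

## 7 An example: the margin is needed

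Knowing the active modes in advance does not suffice without a lower bound on their means. The proof uses a quadratic potential, as is common for the carpool problem [1].

**Proposition 9** *Let $4\le n\le\theta^{-1/3}$. There are an equidistant grid and a $\theta$-forecast such that every deterministic causal rule respecting vanishing constraints has $\operatorname{err}(\alpha,\omega)>(n-1)\Delta t/16$ for some consistent $\alpha$.*

**Proof.** Take $\Delta t=1$. Let $F_i$ cycle through all pairs of modes, and let the forecast vanish outside $F_i$. Suppose that a rule always keeps the deviation vector $z=\int_0^t(\alpha-\omega)\,\mathrm d\tau$ in $[-R,R]^n$, where $R=(n-1)/16$.

Write the current pair as $(a,b)$ with $z_a\ge z_b$. If $z_a-z_b\le1/4$, choose $\alpha_a=\alpha_b=1/2$. Either decision increases $\sum_jz_j^2$ by at least $1/4$.

Otherwise choose $\alpha_a=1-\theta$ and $\alpha_b=\theta$. If the rule selects $b$, the sum of squares increases by at least $1/2$. If it selects $a$, call the step *small*. In a small step both coordinates move by $\theta$, and the sum of squares drops by at most $4\theta R$.

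At the start of a cycle, two coordinates differ by at most $1/8$. If all steps of the cycle were small, each coordinate would move by at most $n\theta\le1/16$. That pair would then differ by at most $1/4$ at its turn, a contradiction. So every cycle increases the sum of squares by at least

$$\tfrac14-2n^2\theta R\ge\tfrac18 .$$

For sufficiently many cycles this contradicts $\sum_jz_j^2\le nR^2$. ■

## 8 Conclusions

The growth of the causal rounding error with the number of modes can be avoided with inexact advance information. Without vanishing constraints, a forecast within a factor $\kappa$ gives the constant $\kappa+1$ in linear time. With vanishing constraints and a $\theta$-forecast, the best constant valid for all grids and all numbers of modes lies between the orders $\theta^{-1/3}$ and $\theta^{-16}$.

We have not determined the optimal dependence on $\kappa$ or $\theta$. We also leave open whether the rule of Theorem 6 can be computed in polynomial time, and whether vanishing constraints can be respected under the multiplicative forecast of Theorem 1.
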